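# Sharp Discretization Exponents for Resource Decomposition in Constrained Logit Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Mai and Cheng solve constrained multinomial logit pricing by dividing each price range into $K$ segments. They prove an $O(1/K)$ error for the static problem and use the same approximation, without a guarantee, inside a resource decomposition for the dynamic problem. We determine the worst-case exponent of $K$ in the loss of this dynamic policy, when it is built from the exact multipliers of the deterministic problem. Suppose that this problem has no duality gap, and that its Lagrangian has a positive maximum from which it falls off with order $\alpha\ge2$. Over $T$ periods, the policy then loses $O(K^{-2/\alpha}+T^{-1/(2\alpha)})$ per period against the deterministic value. Under price caps and a Slater condition one can take $\alpha=2$, which gives the rate $1/K$. For every even $\alpha$ we construct two-resource instances showing that the exponent $2/\alpha$ cannot be increased. On these instances, a fixed price computed on the same grid loses only $O(K^{-2})$ in the long run. Thus the exponent in $1/K$ is best possible for the dynamic policy even with two products and only price bounds. With order constraints on prices, no positive exponent holds for all instances.

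## 1. Introduction

In network revenue management, a seller adjusts prices over time to ration resources that several products share (Gallego and van Ryzin 1997). The exact dynamic program is too large to solve. A standard remedy is to solve one dynamic program per resource and add the resulting value functions. This decomposition is regarded as one of the strongest heuristics and is used commercially (Zhang and Weatherford 2017).

Business rules on prices complicate the method, because each of its steps can become nonconvex. For multinomial logit (MNL) demand, Shao et al. (2025) interpolate the nonlinear terms on $K$ segments per product and solve each step by mixed-integer programming. They prove an $O(1/K)$ error bound for static pricing. Their dynamic policy, DP-DMIP, is offered as a heuristic whose individual steps are nearly optimal.

Linear interpolation of a smooth function is in fact accurate to $O(K^{-2})$. One might therefore expect that their rate can be squared and then carried over to the dynamic policy. In this paper we show that this is false, and we identify the correct exponent. Our contributions are the following.

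1. **A Guarantee for the Dynamic Policy.** Assume no duality gap, a positive Lagrangian maximum, and growth of order $\alpha$ (Assumption 1). Then the long-run loss per period is $O(K^{-2/\alpha})$. We need neither strict complementarity nor unique multipliers, and resources may be slack.

2. **Matching Lower Bounds.** For each even $\alpha$ and each $\varepsilon>0$, we give an instance with two resources and $\alpha$ products whose long-run loss is at least $K^{-2/\alpha-\varepsilon}$ for infinitely many $K$. With four products and order constraints, the rate $O(1/K)$ already fails along all large odd $K$.

3. **Separation from Static Pricing.** On the same instances, the undiscretized decomposition is asymptotically optimal, and the discretized static solution loses $O(K^{-2})$. The larger loss arises only when discretization and decomposition are combined.

**Paper Outline:** Section 2 reviews related work, and Section 3 defines the model and the policy. Section 4 gives the upper bound and Section 5 the lower bounds. Section 6 concludes. The proofs are in the appendix.

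**Notation:** Vectors and matrices are bold, $[m]=\{1,\dots,m\}$, and $\mathbf 1_i$ is the $i$-th unit vector. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the instance, but not on $T$ or $K$.

## 2. Literature Review

Our work relates to static logit pricing, to decomposition methods, and to the asymptotic analysis of pricing policies.

In static pricing, MNL revenue is concave in the purchase probabilities (Dong et al. 2009, Li and Huh 2011), but linear price constraints need not be convex in those variables. Shao et al. (2025) handle general linear constraints by discretization. Pham and Mai (2026) show that constraints with nonnegative coefficients admit a convex formulation, an observation we use in Proposition 1. Zhu et al. (2026) study logit pricing over finite sets of prices. The guarantees in these works concern a single optimization problem.

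The decomposition was developed for choice models by Liu and van Ryzin (2008), and for pricing by Erdelyi and Topaloglu (2011) and Zhang and Lu (2013). The last paper is the closest predecessor of the policy studied here. It proves that decomposition tightens the deterministic upper bound, and it evaluates the policy by simulation. We are not aware of a published bound, upper or lower, on how errors in the individual steps affect the revenue of this policy.

Other policies are better understood. Under concavity assumptions, fixed prices lose $O(\sqrt T)$ in total (Gallego and van Ryzin 1994, 1997). Under further regularity, re-solving loses $O(\log T)$ against the deterministic value (Jasin 2014) and $O(1)$ against the optimal policy (Wang and Wang 2022). Li et al. (2026) obtain constant regret for MNL assortment control without nondegeneracy. We borrow from this literature the device of tracking inventory per remaining period. Our subject is the dependence on $K$, and we do not claim that our dependence on $T$ is sharp.

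Finally, the idea that a Łojasiewicz growth exponent governs a convergence rate comes from nonconvex optimization (see Bolte et al. 2007).

## 3. Problem Formulation

### 3.1 Static Pricing

There are $n$ products and $m$ resources. The matrix $\mathbf A\in\{0,1\}^{m\times n}$ records resource use and has no zero row. In each period a customer arrives with probability $\lambda\in(0,1]$. Let
$$g_j(r)=e^{(a_j-r)/b_j},\qquad f_j(r)=rg_j(r),\qquad P_j(\mathbf r)=\frac{g_j(r_j)}{1+\sum_k g_k(r_k)},$$
where $b_j>0$. Prices lie in a nonempty polytope
$$\mathcal R=\{\mathbf r:\ \mathbf l\le\mathbf r\le\mathbf u,\ \mathbf B\mathbf r\le\mathbf d\},\qquad 0\le l_j<u_j.$$
The expected revenue and resource consumption per period are
$$F(\mathbf r)=\lambda\frac{\sum_j f_j(r_j)}{1+\sum_j g_j(r_j)},\qquad \mathbf q(\mathbf r)=\lambda\mathbf A\mathbf P(\mathbf r).$$
Given capacities $\bar{\mathbf c}$ per period, the deterministic problem is
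$$\textbf{[SP]}\qquad F^*=\max\{F(\mathbf r):\ \mathbf r\in\mathcal R,\ \mathbf q(\mathbf r)\le\bar{\mathbf c}\}.$$

Following Shao et al. (2025), divide each $[l_j,u_j]$ into $K$ equal segments and replace $f_j$ and $g_j$ by their linear interpolants. A hat marks every quantity obtained in this way, and $K=\infty$ means no approximation. The usual interpolation estimate gives, uniformly on $\mathcal R$,
$$|\widehat F-F|+|\widehat{\mathbf q}-\mathbf q|\le CK^{-2},\qquad c\le\widehat q_i\le1-c. \tag{1}$$
For a vector $\mathbf z$ of resource charges, put
$$\Phi(\mathbf z)=\max_{\mathbf r\in\mathcal R}\{F(\mathbf r)-\mathbf z^{\top}\mathbf q(\mathbf r)\},\qquad \widehat\Phi(\mathbf z)=\max_{\mathbf r\in\mathcal R}\{\widehat F(\mathbf r)-\mathbf z^{\top}\widehat{\mathbf q}(\mathbf r)\}.$$
We assume that all discretized problems are solved exactly.

### 3.2 Dynamic Pricing

The horizon has $T$ periods and the initial inventory is $\lfloor T\bar{\mathbf c}\rfloor$. We write $\mathbf x_\tau$ for the inventory when $\tau$ periods remain. A product is withdrawn once one of its resources is exhausted.

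Let $\boldsymbol\pi$ be the multipliers of the resource constraints in [SP]. The subproblem for resource $i$ charges $\pi_k$ for each other resource $k$. With $h_i(z)=\widehat\Phi(z,\boldsymbol\pi_{-i})$, its Bellman equation for $x\ge1$ is
$$V^i_\tau(x)=V^i_{\tau-1}(x)+h_i\big(D^i_{\tau-1}(x)\big),\qquad D^i_\tau(x)=V^i_\tau(x)-V^i_\tau(x-1). \tag{2}$$
The boundary conditions are $V^i_0\equiv0$ and $V^i_\tau(0)=\tau h_i^0$. Shao et al. take $h_i^0=0$. We also allow $h_i^0>0$, so that sales made after resource $i$ runs out can be credited.

While all inventories are positive, the **decomposition policy** posts any maximizer of
$$\widehat F(\mathbf r)-\sum_{i\in[m]}D^i_{\tau-1}(x_{\tau,i})\,\widehat q_i(\mathbf r),\qquad \mathbf r\in\mathcal R. \tag{3}$$
This is DP-DMIP, whose additional constraint $\mathbf q(\mathbf r)\le\mathbf x_\tau$ is redundant in these states. Our results hold for every feasible continuation after the first stock-out.

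We measure the loss per period by
$$\Lambda(T,K)=F^*-\frac1T\,\mathbb E[\text{revenue of the decomposition policy}].$$

The benchmark $F^*$ is attainable in the long run. Indeed, if $q_i(\mathbf r)\le\bar c_i+\eta$ for all $i$, then posting $\mathbf r$ until the first stock-out earns at least
$$TF(\mathbf r)-C(\eta T+\sqrt T). \tag{4}$$
This holds because the expected number of periods after the $\lfloor T\bar c_i\rfloor$-th request for resource $i$ is $\mathbb E(\mathrm{Bin}(T,q_i)-\lfloor T\bar c_i\rfloor)^+/q_i$.

## 4. Approximation Errors: An Upper Bound

### 4.1 The Growth Order

Define the Lagrangian loss $L(\mathbf r)=\Phi(\boldsymbol\pi)-F(\mathbf r)+\boldsymbol\pi^\top\mathbf q(\mathbf r)\ge0$.

**Assumption 1 (order $\alpha\ge2$).** *We have $\boldsymbol\pi\ge\mathbf 0$, and there is $\mathbf r^*\in\mathcal R$, with $\mathbf q^*=\mathbf q(\mathbf r^*)$, such that:*

*(i) $\mathbf q^*\le\bar{\mathbf c}$, $\ \boldsymbol\pi^\top(\bar{\mathbf c}-\mathbf q^*)=0$ and $L(\mathbf r^*)=0$;*

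*(ii) $L(\mathbf r)\ge c\,|\mathbf q(\mathbf r)-\mathbf q^*|^\alpha$ for all $\mathbf r\in\mathcal R$;*

*(iii) $0\le h_i^0\le\bar h<\Phi(\boldsymbol\pi)$ for all $i$, where $\bar h$ does not depend on $T$ or $K$.*

Part (i) says that [SP] has no duality gap, so that $F^*=\Phi(\boldsymbol\pi)+\boldsymbol\pi^\top\bar{\mathbf c}$. With the boundary condition of Shao et al., part (iii) says only that $\Phi(\boldsymbol\pi)>0$.

Suppose in addition that withdrawing products never raises the Lagrangian above $\Phi(\boldsymbol\pi)$, as is the case in Section 5. Then weak duality shows that no policy earns more than $TF^*$. By (4), $\Lambda$ is then also the loss against the optimal policy, up to $O(T^{-1/2})$.

**Proposition 1.** *(a) If (i) holds and every minimizer of $L$ has consumption $\mathbf q^*$, then (ii) holds for some finite $\alpha$.*

*(b) If $\mathbf B\ge\mathbf 0$ and some $\mathbf r\in\mathcal R$ has $\mathbf q(\mathbf r)<\bar{\mathbf c}$, then multipliers satisfying (i) exist, and each of them satisfies (ii) with $\alpha=2$.*

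The price constraints in the experiments of Shao et al. have $\mathbf B\ge\mathbf 0$.

### 4.2 Bounding the Loss

We first record some properties of the single-resource tables, dropping the index $i$. Parts (a)–(c) adapt standard arguments (Gallego and van Ryzin 1994). By (1), $h$ is convex with slopes in $[-1+c,-c]$.

**Lemma 1.** *Suppose that $h(\pi_i)>h^0$, and let $\bar z>\pi_i$ solve $h(\bar z)=h^0$. Then:*

*(a) $\bar z\ge D_\tau(1)\ge D_\tau(2)\ge\dots\ge0$.*

*(b) $V_\tau(x)\le\tau h(z)+zx$ for all $z\in[0,\bar z]$.*

*(c) If $\xi\in[0,1]$ and $h(z)\ge\rho-\xi z$ for all $z$, then $V_\tau(x)\ge\tau\rho-\bar z\big((\tau\xi-x)^++\sqrt\tau\big)$.*

*(d) For $\tau,x\ge1$ and $D=D_\tau(x)$, we have $V_\tau(x)\ge\tau h(D)+Dx-2\bar z\sqrt\tau$.*

For the rest of this section, Assumption 1 is in force. Lemma 1 then applies for all large $K$, with $\bar z\le Z$ for a constant $Z$.

We measure a deviation $e$ of the $i$-th bid price from $\pi_i$ by
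$$H_i(e)=\Phi(\boldsymbol\pi+e\mathbf 1_i)-\Phi(\boldsymbol\pi)+q_i^*e=\max_{\mathbf r\in\mathcal R}\{-L(\mathbf r)-e\,(q_i(\mathbf r)-q_i^*)\}.$$
This function is convex and nonnegative, and $H_i(0)=0$.

**Lemma 2.** *There is $\nu>0$ such that, for all $i$, all $|e|\le Z$ and all $t\in[0,1]$,*
$$tH_i(e)-H_i(te)\ge t(1-t)\Big(\frac{H_i(e)}{\alpha-1}-CH_i(e)^{1+\nu}\Big),\qquad \tfrac12H_i(e)-H_i(e/2)\ge cH_i(e).$$

Our potential function is the gap between the tables and their linear approximations:
$$G^i_\tau(x)=\tau\Phi(\boldsymbol\pi)+\pi_ix-V^i_\tau(x),\qquad G_\tau(\mathbf x)=\sum_iG^i_\tau(x_i).$$
The next lemma shows that this gap controls the bid prices.

**Lemma 3.** *Let $E=C_0(TK^{-2}+\sqrt T)$ with $C_0$ a large constant, and let $K$ be large. Then $G^i_T(\lfloor T\bar c_i\rfloor)\le E$, and $G^i_\tau\ge-E$ for $\tau\le T$. If $1\le\tau\le T$, all $x_i\ge1$, and $Y\ge\max\{E,G_\tau(\mathbf x)\}$, then*
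$$\tau\sum_iH_i\big(D^i_\tau(x_i)-\pi_i\big)\le(\alpha-1)Y+C\sqrt{EY}+CY(Y/\tau)^\nu.$$

We can now state the guarantee.

**Theorem 1.** *Under Assumption 1, for all $T\ge1$ and $1\le K\le\infty$,*
$$\Lambda(T,K)\le C\,\big(K^{-2}+T^{-1/2}\big)^{1/\alpha}.$$

Intuitively, the coefficient $\alpha-1$ in Lemma 3 allows the initial gap $E$ to grow to about $E(T/\tau)^{\alpha-1}$ by the time $\tau$ periods remain. The policy stays on course until this quantity is comparable to $\tau$. That happens at $\tau\approx T(E/T)^{1/\alpha}$, and we write off the remaining periods. The next section shows that a loss of nearly this size does occur.

## 5. Approximation Errors: Lower Bounds

### 5.1 Instance Construction

Fix $J\ge1$ and put $\alpha=2J$. Let $0<\beta_1<\dots<\beta_J$ and $w_1,\dots,w_J>0$ be the nodes and weights of the $J$-point Gauss–Laguerre rule. We use two classical facts (Davis and Rabinowitz 1984).

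- For smooth $\phi$ with a convergent integral, there is $\zeta>0$ such that
$$\int_0^\infty\phi(\beta)e^{-\beta}\,d\beta-\sum_jw_j\phi(\beta_j)=\frac{(J!)^2}{(2J)!}\,\phi^{(2J)}(\zeta). \tag{5}$$
- The largest node increases with $J$ and equals $2+\sqrt2$ for $J=2$.

Define
$$\gamma_j(y)=w_je^{-\beta_jy},\qquad \varphi_j(y)=(1+y)\gamma_j(y),\qquad \gamma=\sum_j\gamma_j,\qquad\varphi=\sum_j\varphi_j.$$

The instance has a real parameter $N\ge36$ and the reference price $\bar r=2N+2$.

- There are two resources, with $\lambda=1$ and $\bar c_1=\bar c_2=p:=N/(2N+1)$.
- Each resource serves its own line of $J$ products.
- At price $\bar r+y$, product $j$ of either line has MNL weight $N\gamma_j(y)$. That is, $b_j=1/\beta_j$ and $a_j=\bar r+b_j\ln(Nw_j)$.
- Order constraints in both directions force the products of line $i$ to share one price $\bar r+y_i$. For $J=1$ there are no such constraints.
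- The individual price bounds are the same in both lines and are chosen in Section 5.3. Their intersection is always $|y_i|\le1/8$.

The quadrature rule makes $\gamma(y)$ very close to $1/(1+y)$. This makes the Lagrangian flat at its maximum.

**Lemma 4.** *We have $cy^\alpha\le1-\varphi(y)\le Cy^\alpha$ for $|y|\le1/8$. Problem [SP] has the unique solution $y_1=y_2=0$ and the unique multipliers $\boldsymbol\pi=(1,1)$, with $\Phi(\boldsymbol\pi)=2N$. Parts (i) and (ii) of Assumption 1 hold with order $\alpha$. If a line is withdrawn, the Lagrangian at $\boldsymbol\pi$ is at most $2N-c$.*

We fix any boundary values satisfying (iii), for example $h_i^0=0$.

### 5.2 Amplification of the Error

To show that the effect does not depend on using $\boldsymbol\pi$ exactly, we let the tables (2) be built from $(\pi',\pi')$, where
$$|\pi'-1|\le\tfrac12\min\{1,\,2N-\bar h\}. \tag{6}$$
Both tables then use $h(z)=\widehat\Phi(z,\pi')$. For large $K$, Lemma 1 applies with $0<\pi'<\bar z$.

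Put
$$\psi(\theta)=\max_{|y|\le1/8}\{\widehat\varphi(y)-\theta\widehat\gamma(y)\},\qquad \theta_i(\mathbf z)=z_i+\widehat\Phi(\mathbf z)-2N-1.$$
Clearing the MNL denominator shows that $(y_1,y_2)$ attains $\widehat\Phi(\mathbf z)$ if and only if each $y_i$ attains $\psi(\theta_i(\mathbf z))$. It also shows that
$$\widehat\Phi(\mathbf z)=N\psi(\theta_1(\mathbf z))+N\psi(\theta_2(\mathbf z)). \tag{7}$$

Call $\pi'$ *tie-free* if $\widehat\Phi(\pi',\pi')$ has a unique maximizer $(y_0,y_0)$. For each $K$, all but finitely many $\pi'$ are tie-free. This is because $\psi$ has finitely many kinks, $\widehat\gamma$ is strictly decreasing, and $\theta_i(\pi',\pi')$ is strictly increasing in $\pi'$.

For tie-free $\pi'$, let $p_0$ be the value of $\widehat q_1=\widehat q_2$ at $(y_0,y_0)$. Let $\mu=18/N\le1/2$.

**Lemma 5.** *Let $\pi'$ be tie-free and let $s\in\{-1,1\}$. Let $\boldsymbol\xi\in[\frac13,\frac23]^2$ satisfy $s(\xi_i-p_0)>0$ for $i=1,2$, and let $z_i$ minimize $h(z)+\xi_iz$ over $[0,\bar z]$. Then every maximizer in $\widehat\Phi(z_1,z_2)$ satisfies*
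$$s(\widehat q_i-\xi_i)\le0\quad(i=1,2),\qquad s(\widehat q_1+\widehat q_2-2p_0)\le\mu\,s(\xi_1+\xi_2-2p_0).$$

The lemma has a simple reading. When both resources are overstocked, each subproblem plans to clear its excess by drawing customers from the other line. The two plans cancel, and total sales respond by at most a fraction $\mu$ of what is needed. A small initial error in the sales rate is therefore left almost uncorrected.

**Proposition 2.** *Let $K$ be large, and let $\pi'$ satisfy (6) and be tie-free. If $|y_0|\ge1/(8K)$, then*
$$\liminf_{T\to\infty}\Lambda(T,K)\ge c\,|y_0|^{1/(1-\mu)}.$$

### 5.3 Choosing the Price Bounds

A price error $y_0$ costs only about $y_0^\alpha$ in the Lagrangian. A perturbation of size $K^{-2}$ could therefore produce an error as large as $K^{-2/\alpha}$. The next lemma shows that the interpolation can come arbitrarily close to this exponent. Bounds are stated in terms of $y$.

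**Lemma 6.** *In each case below, $\psi(0)\ne1$ for the stated values of $K$, and the estimate of $y_0$ holds whenever $\pi'$ is tie-free.*

*(a) Let $J=1$, with bounds $\pm1/8$. Then $|y_0|\ge1/(8K)$ for every odd $K$.*

*(b) Let $J\ge2$ and $\omega=\sum_{k\ge1}3^{-k!}$. Give products $j<J$ the bounds $\pm1/8$, and product $J$ the bounds $\pm1/(8\omega)$. Then $|y_0|\ge K^{-2/\alpha-o(1)}$ along an infinite sequence of $K$, uniformly in $N$ and $\pi'$.*

*(c) Let $J\ge2$ and $\pi'=1$. Give products $j<J$ the range $[-3/8,1/8]$, and product $J$ the range $[-1/8,3/8]$. Then $|y_0|\ge cK^{-2/(\alpha-1)}$ for all large odd $K$.*

**Theorem 2.** *Let $\alpha\ge2$ be even and let $\varepsilon>0$. Each of (a) and (b) holds for some instance with two resources and $\alpha$ products. The instance satisfies Assumption 1 with order $\alpha$, has a unique deterministic solution and unique multipliers, and restricts prices only by bounds and order constraints.*

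*(a) For infinitely many $K$,*
$$\liminf_{T\to\infty}\Lambda(T,K)\ge K^{-2/\alpha-\varepsilon}.$$
*The bound persists if the tables are built from any tie-free $\pi'$ satisfying (6). For $\alpha=2$ there are no order constraints, and the bound holds for all large odd $K$.*

*(b) If $\alpha\ge4$, then for all large odd $K$,*
$$\liminf_{T\to\infty}\Lambda(T,K)\ge K^{-2/(\alpha-1)-\varepsilon}.$$

*On these instances and for large $K$, posting an optimal solution of the discretized [SP] until the first stock-out loses at most $C(K^{-2}+T^{-1/2})$ per period.*

Part (a) shows that the exponent of $K$ in Theorem 1 is optimal for every even $\alpha$. Part (b) has a slightly weaker exponent, but it needs no special arithmetic in the price bounds. For $\alpha=4$ it gives a loss of at least $K^{-2/3-\varepsilon}$, and its exponent tends to zero as $\alpha$ grows.

## 6. Conclusion

Steps that are accurate to $K^{-2}$ do not give the decomposition policy the same accuracy. Under Assumption 1, its long-run loss is $O(K^{-2/\alpha})$, and this exponent is optimal for every even $\alpha$. The rate $1/K$ of Shao et al. (2025) thus extends to their dynamic policy under quadratic growth, where its exponent cannot be improved. With order constraints, the rate can fail.

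The lower bounds have three limitations. They let $T\to\infty$ for fixed $K$, so they do not conflict with the short-horizon simulations of Shao et al. They exclude finitely many common multipliers for each $K$, among them the minimizer of the discretized dual function. For $\alpha\ge4$, they use the fact that linked products with different bounds receive different grids. It remains open whether aligned grids, together with multipliers taken from the discretized dual, give a better worst-case exponent. The sharp dependence on $T$ under Assumption 1 is also open.

# Appendix

## A. Missing Proofs

We use three standard facts from subanalytic geometry (Bierstone and Milman 1988, van den Dries and Miller 1996).

- **Maxima.** Maximizing a real-analytic function over a compact polytope gives a subanalytic function of the remaining variables.
- **Łojasiewicz inequality.** Let $\phi_1,\phi_2$ be continuous and subanalytic on a compact subanalytic set, with $\phi_2=0$ wherever $\phi_1=0$. Then $|\phi_1|\ge c|\phi_2|^\alpha$ for some $c,\alpha>0$.
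- **Puiseux expansion.** A continuous subanalytic function on $[0,Z]$ equals, near $0$, a convergent power series in $e^{1/k}$ for some integer $k\ge1$.

### A.1 Proof of Proposition 1

(a) Apply the Łojasiewicz inequality to $L$ and $|\mathbf q-\mathbf q^*|$ on $\mathcal R$. Since $\mathbf q$ is bounded, the exponent may be increased to at least $2$.

(b) The price $r_j=a_j-b_j\ln g_j$ is convex in the weight $g_j$. As $\mathbf B\ge\mathbf 0$, the feasible weight vectors form a compact convex set (Pham and Mai 2026). Its image under the linear-fractional map to $\mathbf P$ is also compact and convex.

With $P_0=1-\sum_jP_j$, the revenue is $\lambda\sum_j\big(a_jP_j-b_jP_j\ln(P_j/P_0)\big)$. Its second derivative in a direction $(v_0,\dots,v_n)$ with $\sum_{j=0}^n v_j=0$ is
$$-\lambda\sum_{j\ge1}b_jP_j\Big(\frac{v_j}{P_j}-\frac{v_0}{P_0}\Big)^2.$$
This vanishes only if $\mathbf v$ is proportional to $(P_0,\dots,P_n)$, and hence only if $\mathbf v=\mathbf 0$. By compactness, the revenue is strongly concave on the feasible set.

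Since $\mathbf q$ is linear in $\mathbf P$, Slater's condition gives (i). Strong concavity then gives $L\ge c|\mathbf P-\mathbf P^*|^2\ge c|\mathbf q-\mathbf q^*|^2$. ∎

### A.2 Proof of Lemma 1

(a) Set $D_\tau(0)=\bar z$. By (2), for $x\ge1$,
$$D_\tau(x)=D_{\tau-1}(x)+h(D_{\tau-1}(x))-h(D_{\tau-1}(x-1)).$$
If $z\le z'$, then $z+h(z)-h(z')\in[z,z']$. Induction from $D_0(x)=0$, $x\ge1$, therefore gives $D_{\tau-1}(x)\le D_\tau(x)\le D_{\tau-1}(x-1)$. This proves (a).

(b) The bound holds for $\tau=0$ and for $x=0$. Otherwise, let $-\xi$ be a subgradient of $h$ at $D_{\tau-1}(x)$. Then
$$V_\tau(x)\le h(z)+\xi z+(1-\xi)V_{\tau-1}(x)+\xi V_{\tau-1}(x-1),$$
and the claim follows by induction.

(c) For $x\ge1$ we have $V_\tau(x)\ge\rho+(1-\xi)V_{\tau-1}(x)+\xi V_{\tau-1}(x-1)$. The function $\tau\rho-\bar z\,\mathbb E(\mathrm{Bin}(\tau,\xi)-x)^+$ satisfies this recursion with equality. It vanishes at $\tau=0$, and at $x=0$ it equals $\tau(\rho-\xi\bar z)\le\tau h^0$. So it is a lower bound on $V_\tau(x)$. Finally, $\mathbb E(\mathrm{Bin}(\tau,\xi)-x)^+\le(\tau\xi-x)^++\sqrt\tau$.

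(d) Let $-\xi$ be a subgradient of $h$ at $D$, and let $x'=\lceil\tau\xi\rceil$. By (a), $x$ maximizes $V_\tau(k)-Dk$ over $k\ge0$. Applying (c) with $\rho=h(D)+\xi D$ gives
$$V_\tau(x)-Dx\ge V_\tau(x')-Dx'\ge\tau h(D)-\bar z\sqrt\tau-D.$$
Since $D\le\bar z$, the claim follows. ∎

### A.3 Proof of Lemma 2

Fix $i$ and write $H=H_i$. We treat $e\ge0$, as the other sign is identical. Since $H$ is bounded, we may at the end take the smallest of the finitely many values of $\nu$.

Let $\alpha'=\alpha/(\alpha-1)\in(1,2]$. Assumption 1(ii) gives $H(e)\le Ce^{\alpha'}$. Let $e_0$ be the largest zero of $H$ in $[0,Z]$. Both claims are trivial on $[0,e_0]$, so assume $e_0<Z$.

We first find $e_1\in(e_0,Z]$ such that, for $e\in(e_0,e_1]$ and $t\in[0,1]$,
$$H(te)\le t^{k(e)}H(e),\qquad\text{where } k(e)=\alpha'-CH(e)^\nu\ge\tfrac12(1+\alpha'). \tag{8}$$

If $e_0>0$ and $e\le2e_0$, convexity gives
$$H(te)\le\frac{(te-e_0)^+}{e-e_0}H(e)\le(2t-1)^+H(e)\le t^2H(e).$$
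So (8) holds for $e_1$ close to $e_0$.

If $e_0=0$, the Puiseux expansion of $H$ has a positive leading coefficient and a leading exponent $k\ge\alpha'$. Differentiating the expansion gives $eH'(e)/H(e)=k+O(e^\kappa)$ for some $\kappa>0$. Integrating from $te$ to $e$ yields $H(te)\le t^{\alpha'-Ce^\kappa}H(e)$. Since $e^\kappa\le CH(e)^{\kappa/k}$ near $0$, (8) follows with $\nu=\kappa/k$.

For $k\in[1,2]$ we have $t-t^k\ge(k-1)t(1-t)$. Together with (8) and $\alpha'-1=1/(\alpha-1)$, this proves both claims on $(e_0,e_1]$.

On $[e_1,Z]$, the function $H$ lies between positive constants. The left side of the first claim is nonnegative, so that claim holds after enlarging $C$. The left side of the second is nondecreasing in $e$ by convexity and positive at $e_1$, so that claim holds after decreasing $c$. ∎

### A.4 Proof of Lemma 3

By (1), for $|e|\le Z$,
$$h_i(\pi_i+e)=\Phi(\boldsymbol\pi)-q_i^*e+H_i(e)+O(K^{-2}). \tag{9}$$
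Lemma 1(b) with $z=\pi_i$ gives $G^i_\tau\ge-E$.

The price $\mathbf r^*$ supplies a minorant $h_i(z)\ge\rho-\xi z$ with
$$\xi=\widehat q_i(\mathbf r^*)\le\bar c_i+CK^{-2},\qquad \rho=\Phi(\boldsymbol\pi)+\pi_i\bar c_i+O(K^{-2}).$$
Here we used $\pi_iq_i^*=\pi_i\bar c_i$. Lemma 1(c) now gives $G^i_T(\lfloor T\bar c_i\rfloor)\le E$.

For the last claim, write $e=D^i_\tau(x_i)-\pi_i$, $G^i=G^i_\tau(x_i)$ and $H=H_i(e)$. By (9) and parts (d) and (b) of Lemma 1, for $t\in[0,1]$,
$$G^i\le-e(x_i-\tau q_i^*)-\tau H+E,\qquad G^i\ge-te(x_i-\tau q_i^*)-\tau H_i(te)-E.$$
Subtracting $t$ times the first inequality from the second gives
$$(1-t)G^i+2E\ge\tau\big(tH-H_i(te)\big). \tag{10}$$

We have $G^i\le Y+(m-1)E\le mY$. So (10) with $t=1/2$ and the second part of Lemma 2 give $\tau H\le CY$.

Next take $1-t=\sqrt{E/Y}$ and use the first part of Lemma 2:
$$\frac{\tau H}{\alpha-1}\le G^i+\frac{2E}{1-t}+(1-t)\tau H+C\tau H^{1+\nu}\le G^i+C\sqrt{EY}+CY(Y/\tau)^\nu.$$
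Summing over $i$ and using $\sum_iG^i\le Y$ completes the proof. ∎

### A.5 Proof of Theorem 1

Since $\Lambda\le F^*$, we may assume that $K$ is large.

**One period.** Consider a period $\tau$ before the first stock-out. Let $\mathbf r_\tau$ be the posted price, and put $e_i=D^i_{\tau-1}(x_{\tau,i})-\pi_i$ and $B_\tau=\sum_iH_i(e_i)$.

Selling a unit of resource $i$ changes $G^i_{\tau-1}$ by $e_i$. Also,
$$G^i_{\tau-1}(x_{\tau,i})-G^i_\tau(x_{\tau,i})=h_i(\pi_i+e_i)-\Phi(\boldsymbol\pi),$$
which is bounded. Hence, by (9),
$$\mathbb E\big[G_{\tau-1}(\mathbf x_{\tau-1})\mid\text{past},\mathbf r_\tau\big]-G_\tau(\mathbf x_\tau)=B_\tau+\mathbf e^\top(\mathbf q(\mathbf r_\tau)-\mathbf q^*)+O(K^{-2}).$$
Comparing $\mathbf r_\tau$ with $\mathbf r^*$ in (3) gives $L(\mathbf r_\tau)+\mathbf e^\top(\mathbf q(\mathbf r_\tau)-\mathbf q^*)\le CK^{-2}$. Therefore
$$L(\mathbf r_\tau)+\mathbb E\big[G_{\tau-1}(\mathbf x_{\tau-1})\mid\text{past},\mathbf r_\tau\big]-G_\tau(\mathbf x_\tau)\le B_\tau+CK^{-2}. \tag{11}$$

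**Removing the noise.** Let $M$ and $M'$ be the martingale parts of $G_\tau(\mathbf x_\tau)$ and $\boldsymbol\pi^\top\mathbf x_\tau$, stopped at the first stock-out. Both have bounded increments. For a large constant $C_1$, put
$$E_*=C_1E+\max_\tau|M_\tau|+\max_\tau|M'_\tau|,\qquad Y_\tau=E_*+\sum_{\sigma>\tau}B_\sigma.$$
Doob's inequality gives $\mathbb E[E_*]\le CE$.

We now argue on a fixed sample path. Suppose that all inventories are positive at all times $\sigma>\tau$. Summing (11) and using Lemma 3 at time $T$ gives
$$G_\tau(\mathbf x_\tau)+\sum_{\sigma>\tau}L(\mathbf r_\sigma)\le Y_\tau. \tag{12}$$
Suppose also that $\mathbf x_\tau$ is positive and $\tau\ge2$. For $C_1$ large we then have $G_{\tau-1}(\mathbf x_\tau)\le Y_\tau$ as well, so Lemma 3 yields
$$Y_{\tau-1}\le Y_\tau+\frac{(\alpha-1)Y_\tau+C\sqrt{E_*Y_\tau}+CY_\tau(Y_\tau/\tau)^\nu}{\tau-1}. \tag{13}$$

**Solving the recursion.** Let $\tau_*=\lceil C_2T(E_*/T)^{1/\alpha}\rceil$, with $C_2$ to be chosen, and suppose that $\tau_*<T$. Let $U_\tau\ge1$ be the least number with $Y_\sigma\le U_\tau E_*(T/\sigma)^{\alpha-1}$ for all $\sigma\ge\tau$. Thus $U_T=1$.

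The right side of (13) increases with $Y_\tau$, and $1+\frac{\alpha-1}{\tau-1}\le\big(\frac\tau{\tau-1}\big)^{\alpha-1}$. It follows that
$$U_{\tau-1}\le U_\tau\Big[1+\frac C\tau\Big(\frac\tau T\Big)^{(\alpha-1)/2}+\frac C\tau\Big(\frac{U_\tau E_*T^{\alpha-1}}{\tau^\alpha}\Big)^\nu\Big].$$
The middle terms sum to at most a constant $C_3$. Put $\bar U=e^{C_3+1}$. As long as $U_\tau\le\bar U$, the last terms sum over $\tau>\tau_*$ to at most $C(\bar UC_2^{-\alpha})^\nu$. This is at most $1$ for large $C_2$.

By downward induction, for $\tau\ge\tau_*$, up to and including the first stock-out,
$$U_\tau\le\bar U\qquad\text{and}\qquad Y_\tau\le\bar UC_2^{-\alpha}\,\tau.$$

If $x_{\tau,i}=0$ at such a time, then (12) and Lemma 3 give
$$\tau(\Phi(\boldsymbol\pi)-\bar h)\le G^i_\tau(0)\le mY_\tau\le m\bar UC_2^{-\alpha}\tau.$$
This is impossible for large $C_2$. So no stock-out occurs at any time $\tau\ge\tau_*$, and $E_*\le Y_{\tau_*}\le\tau_*$.

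**Revenue.** Let $F_\tau\ge0$ be the conditional expected revenue in period $\tau$. By the definition of $L$,
$$\sum_{\tau>\tau_*}F_\tau\ge T\Phi(\boldsymbol\pi)+\boldsymbol\pi^\top\mathbf x_T-\Big[\tau_*\Phi(\boldsymbol\pi)+\boldsymbol\pi^\top\mathbf x_{\tau_*}+\sum_{\tau>\tau_*}L(\mathbf r_\tau)\Big]-\max_\tau|M'_\tau|.$$
The first two terms total at least $TF^*-C$. Lemma 1(b) with $z=0$ gives $V^i_{\tau_*}\le C\tau_*$. So by (12), the bracket is at most $Y_{\tau_*}+C\tau_*$.

Hence $\sum_\tau F_\tau\ge TF^*-C\tau_*$, and this holds trivially when $\tau_*\ge T$. Finally, Jensen's inequality gives $\mathbb E[\tau_*]\le1+CT(E/T)^{1/\alpha}$. Taking expectations proves the theorem. ∎

### A.6 Proof of Lemma 4

Apply (5) to $\phi(\beta)=e^{-\beta y}$. This gives $\gamma(y)<1/(1+y)$ for $0<|y|\le1/8$. Applying (5) to powers of $\beta$ shows that the Taylor series of $1/(1+y)-\gamma(y)$ begins with $\frac{(J!)^2}{(2J)!}y^{2J}$. These two facts prove the bounds on $1-\varphi$. They also give $\gamma(0)=1$ and $\gamma'(0)=-1$.

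For $\boldsymbol\pi=(1,1)$, direct substitution gives
$$2N-\big(F-\boldsymbol\pi^\top\mathbf q\big)=\frac{N\big(2-\varphi(y_1)-\varphi(y_2)\big)}{1+N\gamma(y_1)+N\gamma(y_2)}.$$
So $\Phi(\boldsymbol\pi)=2N$. The only maximizer is $\mathbf y=\mathbf 0$, where $\mathbf q=(p,p)$. Moreover $L\ge c|\mathbf y|^\alpha\ge c|\mathbf q-\mathbf q^*|^\alpha$. This proves (i), (ii) and the uniqueness of the solution.

The point $\mathbf y=\mathbf 0$ is interior to the feasible square. The Jacobian of $\mathbf q$ there has the nonzero eigenvalues $-p$ and $-p(1-2p)$. Hence the multipliers are unique.

Withdrawing a line deletes its $\varphi$ and $\gamma$ terms from the display. The numerator is then at least $N$, which proves the last claim. ∎

### A.7 Proof of Lemma 5

Call $W_i=N\widehat\gamma(y_i)$ the weight of line $i$, so that $\widehat q_i=W_i/(1+W_1+W_2)$. Let $W_0=N\widehat\gamma(y_0)$. We use two monotonicity facts.

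- The partial slopes of $\widehat\Phi$ lie in $(-1,0)$. So $\theta_i(\mathbf z)$ strictly increases in $z_i$ and strictly decreases in the other coordinate.
- If $\theta<\theta'$, every maximizer for $\psi(\theta)$ has weight at least that of every maximizer for $\psi(\theta')$. This follows by adding the two optimality inequalities.

Let $s=1$. Since $\pi'$ is tie-free, $h'(\pi')=-p_0$. As $\xi_i>p_0$, both $z_i$ are smaller than $\pi'$.

The right derivative of $h(z)+\xi_1z$ at $z_1$ is nonnegative. So some maximizer in $\widehat\Phi(z_1,\pi')$ has weights $(W_1',W_2')$ with
$$\frac{W_1'}{1+W_1'+W_2'}\le\xi_1.$$
Comparing $(z_1,\pi')$ with $(\pi',\pi')$ gives $W_2'\le W_0$. Let $(W_1,W_2)$ belong to any maximizer in $\widehat\Phi(z_1,z_2)$. Comparing $(z_1,z_2)$ with $(z_1,\pi')$ gives $W_1\le W_1'$ and $W_2\ge W_2'$. The same argument applies to line 2, so
$$\widehat q_i\le\xi_i,\qquad W_i\le(1+W_0)\frac{\xi_i}{1-\xi_i}\qquad(i=1,2). \tag{14}$$

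For $s=-1$, both $z_i$ exceed $\pi'$ and we use the left derivative. All the inequalities above, including (14), are reversed.

In both cases, $s(\widehat q_1+\widehat q_2)\le s\,\Theta(\boldsymbol\xi)$, where
$$\Theta(\boldsymbol\xi)=1-\Big(1+(1+W_0)\sum_i\frac{\xi_i}{1-\xi_i}\Big)^{-1},\qquad\Theta(p_0,p_0)=2p_0.$$
Convexity and Jensen's inequality give $\widehat\gamma(y)\ge\gamma(y)\ge e^{-y}$. Hence $W_0\ge N/2$ and $p_0\in[\frac13,\frac12]$.

On $[\frac13,\frac23]^2$ the sum in $\Theta$ is at least $1$. Therefore $0\le\partial\Theta/\partial\xi_i\le9/(1+W_0)\le\mu$. Integrating along the segment from $(p_0,p_0)$ to $\boldsymbol\xi$ completes the proof. ∎

### A.8 Proof of Proposition 2

Let $\delta=|p-p_0|$ and $s=\operatorname{sign}(p-p_0)$. We have $|\widehat\gamma(y_0)-1|\ge c|y_0|-CK^{-2}$. So for large $K$,
$$\delta\ge c|y_0|\ge c/K.$$
Put $\boldsymbol\xi_\tau=\mathbf x_\tau/\tau$ and $S_\tau=s(\xi_{\tau,1}+\xi_{\tau,2}-2p_0)$, and let
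$$\Xi=\big\{\boldsymbol\xi\in[\tfrac13,\tfrac23]^2:\ s(\xi_i-p_0)\ge\delta/2,\ i=1,2\big\}.$$
From now on, $K$ and $\pi'$ are fixed.

**The drift.** Consider any sequence of states with $\tau\to\infty$ and $\boldsymbol\xi_\tau\in\Xi$. Pass to a subsequence along which $\boldsymbol\xi_\tau$, the bid prices and the posted prices converge. By Lemma 1(b) and (d), each limiting bid price minimizes $h(z)+\xi_iz$ on $[0,\bar z]$. By continuity, the limiting price is a maximizer for these bid prices. So Lemma 5 applies to the limit.

It follows that, for all large $\tau$ and all $\boldsymbol\xi_\tau\in\Xi$, the posted price satisfies the inequalities of Lemma 5 up to an additive $K^{-2}$. By (1), the true expected consumption $\mathbf q_\tau$ then satisfies
$$s(q_{\tau,i}-\xi_{\tau,i})\le\eta,\qquad s(q_{\tau,1}+q_{\tau,2}-2p_0)\le\mu S_\tau+\eta,\qquad\text{where }\eta=CK^{-2}. \tag{15}$$

**The inventory escapes.** Let $\vartheta=\delta^{1/(1-\mu)}$. For large $T$ we have $\boldsymbol\xi_T\in\Xi$. Stop the process when it leaves $\Xi$ or when $\tau=\lfloor\vartheta T\rfloor$, whichever happens first. The inventory obeys
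$$\boldsymbol\xi_{\tau-1}=\boldsymbol\xi_\tau+\frac{\boldsymbol\xi_\tau-\mathbf q_\tau+\boldsymbol\zeta_\tau}{\tau-1},$$
where the $\boldsymbol\zeta_\tau$ are bounded martingale differences. By (15) and $\mu\le1/2$, before stopping,
$$S_{\tau-1}-2\eta\ge\Big(1+\frac{1-\mu}{\tau-1}\Big)(S_\tau-2\eta)+\frac{s(\zeta_{\tau,1}+\zeta_{\tau,2})}{\tau-1}.$$

Let $\Pi_\tau=\prod_{\sigma=\tau+1}^T\big(1+\frac{1-\mu}{\sigma-1}\big)$, so that $\Pi_\tau\ge(T/\tau)^{1-\mu}$. Unrolling the two recursions gives, up to and including the stopping time,
$$s(\xi_{\tau,i}-p_0)\ge\delta-\eta\ln(1/\vartheta)-o(1),\qquad S_\tau\ge\Pi_\tau\big(2\delta-2\eta-o(1)\big).$$
The $o(1)$ terms consist of rounding errors and of martingales with increments $O(1/(\vartheta T))$. By Doob's inequality, they tend to zero in probability as $T\to\infty$, uniformly in $\tau$.

Since $\delta\ge c/K$, we have $\eta\ln(1/\vartheta)\le\delta/4$ and $\eta\le\delta/4$ for large $K$. So, with probability tending to one,
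$$s(\xi_{\tau,i}-p_0)>\delta/2\qquad\text{and}\qquad S_\tau\ge\delta(T/\tau)^{1-\mu}$$
throughout. At $\tau=\lfloor\vartheta T\rfloor$ the second bound would give $S_\tau\ge1$, whereas $S_\tau\le2/3$ on $\Xi$. The process therefore leaves $\Xi$. By the first bound, it does so by leaving the square $[\frac13,\frac23]^2$.

Let $\tau^\circ$ be the number of periods remaining when $\boldsymbol\xi_\tau$ first lies outside the square, with $\tau^\circ=0$ if it never does. We have shown that $\liminf_T\mathbb E[\tau^\circ]/T\ge\vartheta$.

**The cost of escaping.** By Lemma 4, $\Phi$ is differentiable at $\boldsymbol\pi$ with gradient $-(p,p)$. The same lemma shows that, for $\mathbf z$ near $\boldsymbol\pi$, every offer has Lagrangian value at most $\Phi(\mathbf z)$, even if lines are withdrawn. So the expected revenue from any state $(\tau,\mathbf x)$ is at most $\tau\Phi(\mathbf z)+\mathbf z^\top\mathbf x$.

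If $\tau^\circ>0$, some $i$ has $|\xi_{\tau^\circ,i}-p|\ge1/7$. Take $\mathbf z=\boldsymbol\pi-t\operatorname{sign}(\xi_{\tau^\circ,i}-p)\mathbf 1_i$ for a small constant $t>0$. The expected remaining revenue is then at most
$$\tau^\circ\Phi(\boldsymbol\pi)+\boldsymbol\pi^\top\mathbf x_{\tau^\circ}-c\,\tau^\circ.$$
The expected revenue before $\tau^\circ$ is at most $\mathbb E\big[(T-\tau^\circ)\Phi(\boldsymbol\pi)+\boldsymbol\pi^\top(\mathbf x_T-\mathbf x_{\tau^\circ})\big]$.

The total is thus at most $TF^*-c\,\mathbb E[\tau^\circ]$. Hence $\liminf_T\Lambda(T,K)\ge c\vartheta\ge c|y_0|^{1/(1-\mu)}$. ∎

### A.9 Proof of Lemma 6

(a) A unique maximizer of a piecewise linear function is a grid point. For odd $K$, the grid points nearest to $0$ are $\pm1/(8K)$. Since $0$ is not a grid point, $\psi(0)<1$.

For (b) and (c), put $\chi=\varphi_J-\theta\gamma_J$. Since $\beta_J\ge2+\sqrt2$,
$$\chi''(y)=\beta_J\gamma_J(y)\big(\beta_J(1+y-\theta)-2\big)>0\qquad\text{for }|y|\le1/4,\ |\theta|\le1/8.$$
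Call the common grid of products $1,\dots,J-1$ the *main grid*, and let $\Delta$ be its spacing. For large $K$ and $|\theta|\le1/8$, the function $\widehat\varphi-\theta\widehat\gamma$ is therefore convex on each cell of the main grid, within $[-1/8,1/8]$.

(b) For a large integer $i$, put $Q=3^{i!}$. Then $\omega=R/Q+\eta$, where $R$ is an integer coprime to $Q$ and $Q^{-i-1}<\eta<2Q^{-i-1}$. Choose
$$K=2\lceil\eta^{-\alpha/(\alpha-2)}\rceil,\qquad k_0=\Big\lfloor\frac1{4Q\eta}\Big\rfloor,\qquad\bar y=k_0\Delta,\qquad\text{where }\Delta=\frac1{4K}.$$
Up to constant factors, $\bar y$ equals $\eta^{2/(\alpha-2)}/Q$. As $i\to\infty$, it follows that
$$\bar y=K^{-2/\alpha-o(1)},\qquad\bar y=o(Q^{-2}),\qquad\bar y^{\,\alpha}=o(\Delta^2/Q^2). \tag{16}$$

Since $K$ is even, the main grid consists of multiples of $\Delta$, and the grid of product $J$ consists of multiples of $\Delta/\omega$. At $k\Delta$, only product $J$ has an interpolation error. Writing $\{\cdot\}$ for the fractional part, this error is
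$$\frac{\Delta^2}{2\omega^2}\{k\omega\}(1-\{k\omega\})\,\varphi_J''(\zeta)$$
for some $\zeta$ within $\Delta/\omega$ of $k\Delta$. By (16) and Lemma 4, uniformly for $|k|\le3k_0$,
$$\widehat\varphi(k\Delta)=1+\frac{\varphi_J''(0)}{2\omega^2}\,\Delta^2\Big(\tfrac14-\big(\{k\omega\}-\tfrac12\big)^2\Big)+o(\Delta^2/Q^2). \tag{17}$$

Because $Q$ is odd, $kR/Q$ is at distance at least $1/(2Q)$ from $\frac12+\mathbb Z$. Hence $|\{k\omega\}-\frac12|\ge1/(4Q)$ for $|k|\le k_0$.

Now choose $k_1\in[2k_0,2k_0+Q)$ with $k_1R\equiv(Q-1)/2\pmod Q$. For large $i$ we have $k_1\le3k_0$. Also $k_1\eta=1/(2Q)+O(Q\eta)$, so $|\{\pm k_1\omega\}-\frac12|=o(1/Q)$.

By (17) and convexity on the cells, both $\widehat\varphi(k_1\Delta)$ and $\widehat\varphi(-k_1\Delta)$ exceed $\widehat\varphi(y)$ for every $|y|\le\bar y$. In particular, $\psi(0)>\widehat\varphi(0)=1$.

Recall that $\widehat\gamma$ is decreasing. In the objective $\widehat\varphi-\theta\widehat\gamma$, every such $y$ is therefore beaten by $k_1\Delta$ when $\theta\ge0$, and by $-k_1\Delta$ when $\theta\le0$. Hence $|y_0|>\bar y$.

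(c) Here $\Delta=1/(2K)$, and the two grids are offset by $K\Delta/2$. For odd $K$, each main grid point near $0$ is thus the midpoint of a cell of product $J$. At these points, $\widehat\varphi-\theta\widehat\gamma$ equals the smooth function
$$\Psi(y)=\varphi(y)-\theta\gamma(y)+\tfrac12\big[\chi(y+\Delta/2)+\chi(y-\Delta/2)\big]-\chi(y).$$
Take $\theta=0$ and evaluate at the main grid point nearest to $0$. Since $\alpha\ge4$, this gives $\psi(0)\ge1+c\Delta^2>1$.

Now let $\theta=\theta_1(\boldsymbol\pi)=\widehat\Phi(\boldsymbol\pi)-2N$, which is $O(\Delta^2)$. Then $\widehat\varphi-\theta\widehat\gamma\to\varphi$ uniformly, so $y_0\to0$. By uniqueness and convexity on the cells, $y_0$ is a main grid point. Evaluating $\Psi$ at $y_0$ and at the main grid point nearest to $0$ gives
$$\psi(\theta)=1-\theta+\tfrac18\Delta^2\varphi_J''(0)+o(\Delta^2).$$
By (7), $\psi(\theta)=1+\theta/(2N)$. Therefore $\theta=\frac18\Delta^2\cdot2p\,\varphi_J''(0)+o(\Delta^2)$.

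For $y=o(1)$, using $\gamma'(0)=-1$, we obtain
$$\Psi'(y)=\varphi'(y)+\tfrac18\Delta^2\big(\varphi_J'''(0)+2p\,\varphi_J''(0)+o(1)\big).$$
Since $2p<1$, $\varphi_J''(0)>0$ and $\beta_J\ge2+\sqrt2$,
$$\varphi_J'''(0)+2p\,\varphi_J''(0)<\varphi_J'''(0)+\varphi_J''(0)=-w_J\beta_J(\beta_J^2-4\beta_J+2)\le0.$$

Also $|\varphi'(y)|\le C|y|^{\alpha-1}$. So $\Psi'<0$ on $|y|\le2c_1\Delta^{2/(\alpha-1)}$ for a small constant $c_1>0$. Because $\Delta=o(\Delta^{2/(\alpha-1)})$, every main grid point with $|y|\le c_1\Delta^{2/(\alpha-1)}$ is beaten by its left neighbor. Hence $|y_0|>c_1\Delta^{2/(\alpha-1)}$. ∎

### A.10 Proof of Theorem 2

Let $J=\alpha/2$. For part (a), take the bounds and the values of $K$ from Lemma 6(a) or 6(b). For part (b), take them from Lemma 6(c).

We first choose $N$ so that the exact multiplier $\pi'=1$ is tie-free for all these $K$. The function $\psi$ does not depend on $N$. By (7), $\theta=\theta_1(\boldsymbol\pi)$ solves $\psi(\theta)=1+\theta/(2N)$, and $\theta\ne0$ because $\psi(0)\ne1$. So each kink of $\psi$ solves this equation for at most one $N$. Over all $K$, only countably many values of $N$ are excluded.

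Choose any other $N\ge36$ that is large enough for $1/(1-\mu)<1+\varepsilon/2$. The exponents $2/\alpha$ in (a) and $2/(\alpha-1)$ in (b) are at most $1$. Lemma 6 and Proposition 2 therefore give the two lower bounds for all sufficiently large $K$ in the stated sets. Lemma 4 gives the stated properties of the instance.

It remains to bound the loss of the fixed price. For large $K$ there is $y$ with $\widehat\gamma(y)=1$ and $|y|\le CK^{-2}$. The point $(y,y)$ is feasible for the discretized [SP] and has value at least $F^*-CK^{-2}$. By (1), every optimal solution $\widehat{\mathbf r}$ of that problem satisfies
$$F(\widehat{\mathbf r})\ge F^*-CK^{-2},\qquad q_i(\widehat{\mathbf r})\le p+CK^{-2}\quad(i=1,2).$$
The claim now follows from (4). ∎
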